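# Optimal linear recovery of band-limited signals in $L^p$, $1\le p\le 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh and Goodman recover a signal that has been erased on a set $T$ by a linear iteration. It converges when $\|QP\|<1$, where $Q$ is restriction to $T$ and $P$ is an operator fixing the signals. We show that, with the right $P$, this condition is also necessary for stable recovery, provided that $1\le p\le2$ and the signals are the functions in $L^p(\mathbb R)$ with spectrum in a given interval. For every measurable $T$, some $P$ makes $\|QP\|$ equal to the supremum of the concentrations of the signals on $T$. When this is less than one, the iteration has the least noise amplification of any method, linear or not. The same holds for an arc of frequencies on $\mathbb Z$, and for a finite arithmetic progression of frequencies on a compact Abelian group. The proof rests on a theorem of Fejér–Riesz type for polynomials with values in quotients of $\ell^p$. This theorem also shows that for $1\le p\le2$ every two-dimensional quotient of real $L^p$ embeds isometrically in $L^p$. On the circle, for finite spectra with at least two points and $1\le p<\infty$, $p\ne2$, the equality holds for all $T$ only when $p<2$ and the spectrum is an arithmetic progression.

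**Keywords.** Signal recovery, uncertainty principles, extension of operators, isometric embedding

## 1. Introduction

Let $G$ be a locally compact Abelian group, and let $L^p_W$ be the space of functions in $L^p(G)$ whose Fourier transforms vanish outside $W$. For measurable $T\subset G$, write $Qf=\chi_Tf$. We wish to recover $f\in L^p_W$ from $r=(I-Q)f+m$, where $m$ is noise. We say that a map $L$, not necessarily linear, *recovers with constant $K$* if
$$
\|f-L((I-Q)f+m)\|_p\le K\|m\|_p,\qquad f\in L^p_W,\quad m\in L^p(G). \tag{1.1}
$$
Donoho and Stark [3] constructed such a map on $L^2(\mathbb R)$ when $|T||W|<1$. Smith [16] extended their uncertainty principle to groups and to $1\le p\le2$.

In [6], Goh and Goodman gave a form of the argument for Banach spaces. If $P$ is any bounded linear operator fixing each element of $L^p_W$, and $\|QP\|<1$, then $(I-QP)^{-1}$ recovers with constant $(1-\|QP\|)^{-1}$. Their uncertainty product $AB$ is an upper bound for $\|QP\|$, and equals it for a suitable choice of their set of functionals. The operator $P$ is left at our disposal. However it is chosen, $\|QP\|$ is at least
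$$
\theta=\sup\{\|Qf\|_p: f\in L^p_W,\ \|f\|_p=1\}.
$$
We ask whether some $P$ gives $\|QP\|=\theta$. In other words, is anything lost by proving uncertainty principles, and recovering signals, through a linear operator on the whole space?

For $p=2$ the orthogonal projection gives equality. For $p=1$, Donoho and Logan [2] obtained upper bounds for $\theta$ by choosing $P$ to be a suitable convolution. In the theory of optimal recovery, linear methods are known to be exactly optimal in Hilbert spaces, for a single functional, and in the uniform norm; see [14], and [4] for an optimal algorithm in the uniform norm based on Chebyshev spaces. For other Banach spaces, [1] gives nonlinear methods that are optimal up to a constant factor. None of this covers our question for $p\neq2,\infty$. It asks for a norm-preserving extension of an operator from a subspace of $L^p$ into $L^p$, and for general subspaces there need be no bounded extension at all.

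In Corollary 3.1 we show that nothing is lost when $1\le p\le2$ and $W$ is a single band: an interval for $G=\mathbb R$, an arc for $G=\mathbb Z$, or a finite arithmetic progression for compact $G$. For every measurable $T$ there is a $P$ with $\|QP\|=\theta$. If $\theta<1$, the resulting iteration recovers with constant $(1-\theta^p)^{-1/p}$, and no map does better. If $\theta=1$, no map recovers with a finite constant. This is a case of Theorem 3.1, which says that, under the same assumptions, every inequality between two boundedly weighted $L^p$-norms on $L^p_W$ comes from a contraction on $L^p(G)$. The operator $P$ depends on $T$ and is obtained from the Hahn–Banach theorem; we give no formula for it.

Both results are deduced from Theorem 2.1. For $1\le p\le2$, it says that a trigonometric polynomial with values in a quotient of real $\ell^p_M$ has the same norm, at every point, as some $L^p$-valued trigonometric polynomial of the same degree. For $p=1$ and degree one, this is the theorem of Herz [8] and Lindenstrauss [12] that every real normed plane embeds in $L^1$. For $1<p<2$ we have not found even the case of degree one (Corollary 2.1) in the literature, although Heinävaara [7] has proved a similar embedding theorem for planes in Schatten classes.

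In Section 4 we show that the hypotheses cannot be relaxed on the circle. There, for finite $W$ with at least two points and $1\le p<\infty$, the answer is positive for all $T$ exactly when $p=2$, or when $p<2$ and $W$ is an arithmetic progression. We prove this converse only on the circle. An example on a finite group shows that, for other spectra, linear methods in $L^1$ can be worse than nonlinear ones by a factor of order $|W|^{1/2}$.

## 2. Polynomials with values in a quotient space

Let $\mathcal T_n$ be the space of real homogeneous polynomials of degree $n$ in $\cos x$ and $\sin x$. It has dimension $n+1$. Its nonzero elements have at most $n$ zeros modulo $\pi$, counted with multiplicity. For $v\in\mathbb R^M$ and a subspace $Y\subset\mathbb R^M$, let $d(v,Y)$ be the distance from $v$ to $Y$ in the $\ell^p$-norm.

**Theorem 2.1.** *Let $1\le p\le2$, let $F=(f_1,\dots,f_M)$ with $f_i\in\mathcal T_n$, and let $Y$ be a subspace of $\mathbb R^M$. Then there is a finite positive measure $\sigma$ on the unit sphere of $\mathcal T_n$, in any fixed norm, such that*
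$$
d(F(x),Y)^p=\int|h(x)|^p\,d\sigma(h),\qquad x\in\mathbb R. \tag{2.1}
$$

The proof has two parts. Lemmas 2.1 and 2.2 show that a smoothed form of the left side satisfies a family of linear inequalities. Lemmas 2.3 and 2.4 show that every smooth positive function satisfying these inequalities is represented by a measure on a curve of polynomials with interlacing zeros. In all four lemmas, $1<p<2$ and $n\ge1$.

We use Hadamard's finite part [5, Chapter I]. Suppose that a function on $\mathbb R/\pi\mathbb Z$ is smooth except at finitely many points $a$, near each of which it is $|x-a|^{-p}(x-a)^{-k}$ times a smooth function, for some integer $k$. Its integral outside the $\epsilon$-neighbourhoods of these points is a constant, plus a linear combination of powers $\epsilon^{l-p}$ with $l\in\mathbb Z$, plus $o(1)$. The constant is denoted by $\mathrm{f.p.}\!\int$. It agrees with the ordinary integral when that converges absolutely. Since $p$ is not an integer, it is invariant under smooth changes of variable. It may also be differentiated under the integral sign with respect to parameters, including the positions of the distinct singular points.

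Put
$$
\Omega=\{s\in\mathbb R^n:s_1<\dots<s_n<s_1+\pi\},\qquad h_s(x)=\prod_{j=1}^n\sin(x-s_j),\qquad c_j(x)=\cot(x-s_j).
$$
For a smooth $\pi$-periodic function $u$ and $s\in\Omega$, define
$$
\langle\phi\rangle=\mathrm{f.p.}\!\int_{\mathbb R/\pi\mathbb Z}\frac{\phi(x)u(x)}{|h_s(x)|^p}\,dx,\qquad A_j=\langle c_j\rangle,\qquad D_j=-\langle1+c_j^2\rangle .
$$
We write $D_j(u)$ when we need to show the dependence on $u$. We call $u$ *admissible* if $u>0$ and $D_j>0$ for all $s\in\Omega$ and all $j$. The admissible functions form a convex cone.

Our first lemma uses a subharmonic function of the kind employed by Pichorides [15].

**Lemma 2.1.** *If $\tau\in\mathcal T_{2n}$ is strictly positive, then $\tau^{p/2}$ is admissible. In particular, the constant $1$ is admissible.*

**Proof:** Substitute $z=-\cot(x-s_j)$, so that $dz=(1+c_j^2)\,dx$. Then $\tau/h_s^2$ becomes a real rational function $\rho(z)$. Its numerator has degree $2n$ and is positive on $\mathbb R$, and it has double poles at $n-1$ real points and at $\infty$. We have
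$$
D_j=-\,\mathrm{f.p.}\!\int_{\mathbb R}\rho(z)^{p/2}\,dz .
$$

Let $\Phi(\zeta)=\operatorname{Re}(-\zeta)^{p/2}$, with the principal branch. This function is continuous on $\mathbb C$ and harmonic off $[0,\infty)$. Near the positive axis,
$$
\Phi(re^{i\alpha})=r^{p/2}\Big(\cos\frac{p\pi}2\cos\frac{p\alpha}2+\sin\frac{p\pi}2\,\Big|\sin\frac{p\alpha}2\Big|\Big),
$$
which is the maximum of two distinct harmonic functions. The means of $\Phi$ over circles centred at $0$ are positive. So $\Phi$ is subharmonic, and $U=\Phi\circ\rho$ is subharmonic away from the poles of $\rho$. On the real axis, $U=\cos(p\pi/2)\rho^{p/2}$. Since $\rho$ has a zero in the upper half-plane, $U$ is not harmonic in that half-plane.

Near a pole we can write $\rho=R^2$, where $R$ has a simple pole and takes points of the upper half-plane into the upper half-plane. On the upper side of the pole we then have $U=\operatorname{Re}(-iR)^p$, which is harmonic.

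Apply Green's formula to $U$ and $v=\operatorname{Im}z$ on the upper half of the disc $|z|<1/\epsilon$, with half-discs of radius $\epsilon$ about the real poles removed. For small $\epsilon$ it gives
$$
\int_{\operatorname{Im}z>0}v\,d(\Delta U)=\int_{\text{real segments}}U\,dz+\int_{\text{semicircles}}\Big(v\frac{\partial U}{\partial\nu}-U\frac{\partial v}{\partial\nu}\Big)|dz| ,
$$
where $\nu$ is the outward normal. On expanding $(-iR)^p$, we see that the last term is a series in the powers $\epsilon^{l-p}$, $l\ge-1$. It therefore has no constant term. Comparing constant terms,
$$
-\cos(p\pi/2)\,D_j=\int_{\operatorname{Im}z>0}v\,d(\Delta U)>0 .
$$
As $\cos(p\pi/2)<0$, we have $D_j>0$. Finally, $1=(\cos^2x+\sin^2x)^n\in\mathcal T_{2n}$. ■

**Lemma 2.2.** *Let $F$ and $Y$ be as in Theorem 2.1, and let $\delta>0$. Then*
$$
u(x)=\min_{y\in Y}\sum_{i=1}^M\big((f_i(x)-y_i)^2+\delta^2\big)^{p/2} \tag{2.2}
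$$
*is admissible.*

**Proof:** As a function of $y\in Y$, the sum is smooth and coercive, with a bounded positive definite Hessian. So the minimizer $y(x)$ is unique and smooth, and $u$ is smooth and positive. Since $F(x+\pi)=(-1)^nF(x)$, we have $y(x+\pi)=(-1)^ny(x)$, and $u$ is $\pi$-periodic.

Fix $s$ and $j$. By Hermite interpolation in a basis of $Y$, there is a $Y$-valued function $\tilde y$, with coordinates in $\mathcal T_n$, such that
$$
\tilde y(s_k)=y(s_k),\quad 1\le k\le n,\qquad \tilde y'(s_j)=y'(s_j).
$$
Let $\tilde u(x)$ be the sum in (2.2) evaluated at $\tilde y(x)$. Lemma 2.1 applies to each term, so $D_j(\tilde u)>0$. Since $y(x)$ is the minimizer,
$$
0\le\tilde u(x)-u(x)\le C|\tilde y(x)-y(x)|^2\le C'h_s(x)^2\sin^2(x-s_j).
$$
Hence
$$
D_j(u)-D_j(\tilde u)=\int_0^\pi\frac{\tilde u(x)-u(x)}{|h_s(x)|^p\sin^2(x-s_j)}\,dx
$$
is an ordinary convergent integral of a nonnegative function. Thus $D_j(u)>0$. ■

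Call $s\in\Omega$ *balanced* for $u$ if $A_1=\dots=A_n$. We have
$$
1+c_jc_k=\cot(s_j-s_k)\,(c_j-c_k),\qquad j\ne k, \tag{2.3}
$$
so at a balanced point $\langle c_jc_k\rangle=-\langle1\rangle$ for $j\neq k$. Also,
$$
\frac{\partial}{\partial s_k}|h_s|^{-p}=pc_k|h_s|^{-p},\qquad \frac{\partial c_j}{\partial s_j}=1+c_j^2 .
$$
It follows that at a balanced point
$$
\frac{\partial A_j}{\partial s_k}=-p\langle1\rangle-(p+1)D_j\delta_{jk}. \tag{2.4}
$$
Identity (2.3) says that $\langle1\rangle$ satisfies a system of Euler–Poisson–Darboux equations. The resulting diagonal structure at critical points is familiar from the hodograph method, see [11].

Let $Ss=(s_2,\dots,s_n,s_1+\pi)$. This isometry of $\Omega$ leaves $|h_s|$ unchanged, and permutes the $A_j$ and the $D_j$. A *cycle* for $u$ is a smooth curve $s:\mathbb R\to\Omega$ of balanced points such that
$$
s_1(t)+\dots+s_n(t)=t,\qquad s(t+\pi)=Ss(t).
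$$
This notion was suggested by Karlin's oscillating polynomials [9]. For $n=1$, the next lemma is the known recovery of the representing measure of a norm by fractional differentiation, compare [10].

**Lemma 2.3.** *If $u$ is admissible and has a cycle, then each $s_j(t)$ is strictly increasing, and there is a continuous positive $\pi$-periodic function $w$ such that*
$$
u(a)=\int_0^\pi|h_{s(t)}(a)|^p\,w(t)\,dt,\qquad a\in\mathbb R. \tag{2.5}
$$

**Proof:** Let $A(t)$ be the common value of the $A_j$ at $s(t)$. Since $\sum s_j'=1$, (2.4) gives
$$
A'=-p\langle1\rangle-(p+1)D_js_j',\qquad 1\le j\le n. \tag{2.6}
$$
So $w_0=D_js_j'$ does not depend on $j$, and therefore $w_0=(\sum_jD_j^{-1})^{-1}>0$. Thus $s_j'>0$, and $w_0$ is $\pi$-periodic.

The function $s_1$ is an increasing bijection of $\mathbb R$, and the zeros of $h_{s(t)}$ are the points $s_1(t+k\pi)$, $k\in\mathbb Z$. Fix $a=s_1(t_0)$. Then $h_{s(t)}(a)=0$ exactly when $t\in t_0+\pi\mathbb Z$. For all other $t$, put $c(x)=\cot(x-a)$ and
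$$
\Gamma(t)=|h_{s(t)}(a)|^p\big(\langle c\rangle-A\big),
$$
where a principal value is taken at $x=a$. The function $\Gamma$ is $\pi$-periodic. By (2.3), with $a$ in place of $s_j$,
$$
\frac d{dt}\langle c\rangle=p\sum_ks_k'\langle cc_k\rangle=-p\langle1\rangle+p\big(\langle c\rangle-A\big)\sum_ks_k'\cot(a-s_k).
$$
On the other hand,
$$
\frac d{dt}|h_{s(t)}(a)|^p=-p\,|h_{s(t)}(a)|^p\sum_ks_k'\cot(a-s_k).
$$
Together with (2.6), these give
$$
\Gamma'(t)=(p+1)\,w_0(t)\,|h_{s(t)}(a)|^p. \tag{2.7}
$$

We now find the one-sided limits of $\Gamma$ at $t_0$. Put $\epsilon=s_1(t)-a$. Using a smooth cutoff near $a$, we can write
$$
\Gamma(t)=|\epsilon|^p\ \mathrm{f.p.}\!\int_{\mathbb R}\frac{k(\epsilon,x)}{|x-\epsilon|^p\,x}\,dx+O(|\epsilon|^p),
$$
with a principal value at $0$. Here $k$ is smooth, is supported in a fixed bounded interval in $x$, and satisfies $k(0,0)=u(a)$. Substitute $x=\epsilon z$. The functions $k(\epsilon,\epsilon z)$ tend to $u(a)$ boundedly, and in $C^1$ on compact sets, while $|z-1|^{-p}z^{-1}$ is integrable at infinity. Hence
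$$
\Gamma(t_0\pm0)=\pm\gamma\,u(a),\qquad \gamma=\mathrm{f.p.}\!\int_{\mathbb R}\frac{dz}{|z-1|^p\,z}.
$$
Integrating (2.7) over $(t_0,t_0+\pi)$, we obtain
$$
-2\gamma\,u(a)=(p+1)\int_0^\pi|h_{s(t)}(a)|^pw_0(t)\,dt .
$$
The right side and $u(a)$ are positive, so $\gamma<0$. Since $\gamma$ depends only on $p$, (2.5) follows. ■

**Lemma 2.4.** *Every admissible function has a cycle.*

**Proof:** Let $u$ be admissible. By Lemma 2.1, so is $u_\lambda=1-\lambda+\lambda u$ for $0\le\lambda\le1$. By symmetry, $u_0$ has the cycle
$$
s_j(t)=\frac tn+\Big(j-\frac{n+1}2\Big)\frac\pi n .
$$

We first show that on any cycle for any $u_\lambda$, consecutive zeros of $h_{s(t)}$ are at least a fixed distance $\epsilon_0>0$ apart. The integral $\int_0^\pi|h_s|^p$ is bounded below uniformly in $s$. So integrating (2.5) gives $\int_0^\pi w\le C$, with $C$ independent of $\lambda$ and of the cycle. Two consecutive zeros have the form $a=s_1(t_0)$ and $a+\epsilon=s_1(t_0+\pi)$. For $t_0\le t\le t_0+\pi$, monotonicity gives $|h_{s(t)}(a)|\le|a-s_1(t)|\le\epsilon$. Then (2.5) gives
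$$
\min(1,\min u)\le u_\lambda(a)\le C\epsilon^p,
$$
as required.

Next, the map
$$
s\mapsto(A_2-A_1,\dots,A_n-A_1,\ s_1+\dots+s_n)
$$
has an invertible derivative at each balanced point for $u_\lambda$. Indeed, by (2.4), a vector $\xi$ in the kernel has $\sum\xi_j=0$ and $D_j\xi_j$ independent of $j$. As every $D_j$ is positive, $\xi=0$.

The pairs $(\lambda,s)$ for which $s$ is balanced for $u_\lambda$ and has gaps at least $\epsilon_0$ form a compact set modulo $S$. The implicit function theorem therefore gives $\eta,r>0$ with the following property. For every such pair and every $\lambda'\in[0,1]$ with $|\lambda'-\lambda|\le\eta$, the ball of radius $r$ about $s$ contains exactly one point that is balanced for $u_{\lambda'}$ and has the same coordinate sum as $s$. Moreover, this point is within $r/2$ of $s$.

Apply this at each point of a cycle for $u_\lambda$. By local uniqueness, the resulting curve is smooth and satisfies $s(t+\pi)=Ss(t)$. It is thus a cycle for $u_{\lambda'}$. Finitely many such steps lead from $\lambda=0$ to $\lambda=1$. ■

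**Proof of Theorem 2.1:** The case $n=0$ is trivial, so let $n\geq1$. Suppose that $p_k\to p$ and that the functions $\int|h|^{p_k}d\sigma_k$ converge uniformly. Integration in $x$ shows that the masses of the $\sigma_k$ are bounded. A weak* limit of the $\sigma_k$ then represents the limit function, with exponent $p$.

For $1<p<2$, Lemmas 2.2–2.4 represent the function (2.2) in the required form. This function differs from $d(F(x),Y)^p$ by at most $M\delta^p$, so letting $\delta\to0$ gives (2.1). The cases $p=1$ and $p=2$ follow by letting the exponent tend to these values. ■

**Corollary 2.1.** *For $1\le p\le2$, every two-dimensional quotient of a real $L^p$ space is isometric to a subspace of an $L^p$ space.*

**Proof:** For a quotient $\ell^p_M/Y$, take vectors $a,b$ representing a basis, and apply Theorem 2.1 to $F(x)=a\cos x+b\sin x$. By homogeneity,
$$
d(\alpha a+\beta b,Y)^p=\int|\alpha h(0)+\beta h(\pi/2)|^p\,d\sigma(h),\qquad\alpha,\beta\in\mathbb R .
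$$
In general the dual of the quotient is a plane in $L^q$, where $\frac1p+\frac1q=1$. Approximating a basis of that plane by simple functions shows that the norm is a limit of norms of the preceding kind. We then pass to the limit as above. ■

## 3. Signal recovery

We call $W$ a *single band* in each of the following cases:

- (a) $G=\mathbb R$ and $W$ is a compact interval of positive length;
- (b) $G=\mathbb Z$ and $W$ is a proper closed arc of positive length;
- (c) $G$ is compact and $W=\{\gamma_0\gamma^k:0\le k\le n\}$ for characters $\gamma_0,\gamma$.

The duality argument in the last part of the next proof is a standard one for extending operators; compare Maurey [13]. The new ingredient is the vector-valued inequality (3.2), with constant one.

**Theorem 3.1.** *Let $1\le p\le2$, let $W$ be a single band, and let $g_1,g_2\in L^\infty(G)$. If*
$$
\|g_1f\|_p\le\|g_2f\|_p,\qquad f\in L^p_W, \tag{3.1}
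$$
*then there is a linear operator $R$ on $L^p(G)$ with $\|R\|\le1$ and $R(g_2f)=g_1f$ for all $f\in L^p_W$.*

**Proof:** We first show that, after multiplication by a unimodular function, $L^p_W=V+iV$, where $V$ is the closure of an increasing union of real spaces of the form
$$
\{\omega\cdot(h\circ\xi):h\in\mathcal T_n\},\qquad \omega,\xi:G\to\mathbb R\ \text{ measurable}.
$$

In case (c), write $\gamma=e^{2i\xi}$. Then $\gamma_0\gamma^k=\gamma_0e^{in\xi}e^{i(2k-n)\xi}$, and the functions $e^{i(2k-n)x}$, $0\le k\le n$, span $\mathcal T_n+i\mathcal T_n$.

In case (a), we may take $W=[-\pi,\pi]$, and let $V$ consist of the real functions in $L^p_W$. Choose a real Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in $[-1,1]$. Each $f\in V$ is the limit in $L^p$ of $f(rx)\phi((1-r)x)$ as $r\uparrow1$. So it suffices to approximate Schwartz functions $f$ with spectrum inside $(-\pi,\pi)$. For these, Poisson summation gives $\sum_k(-1)^kf(k)=0$, so $b_k=\sum_{j\le k}(-1)^jf(j)$ decreases rapidly as $|k|\to\infty$. The sampling formula and summation by parts give
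$$
f(x)=-\frac1\pi\sum_kb_k\,\frac{\sin\pi x}{(x-k)(x-k-1)},
$$
with convergence in $L^p$. The functions in this series with $-N\le k<N$ lie in $V$. They span the products of $\sin\pi x/\prod_{|k|\le N}(x-k)$ with the polynomials of degree at most $n=2N-1$. These polynomials are exactly the functions $(1+x^2)^{n/2}h(\arctan x)$, $h\in\mathcal T_n$.

In case (b), we may take $W=[-a,a]$ with $0<a<\pi$. By the Plancherel–Pólya theorem, restriction to $\mathbb Z$ maps the corresponding space on $\mathbb R$ boundedly onto $L^p_W$. So this case follows from (a).

Absorbing unimodular factors into $R$, we may now assume that $L^p_W=V+iV$ and $g_1,g_2\ge0$. Complexification does not change the norm of an operator on $L^p$, so we work with real scalars. We claim that for every $F\in V^M$ and every subspace $Y\subset\mathbb R^M$,
$$
\int_Gg_1^p\,d(F(x),Y)^p\,dx\le\int_Gg_2^p\,d(F(x),Y)^p\,dx. \tag{3.2}
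$$
If the coordinates of $F$ lie in one of the spaces above, Theorem 2.1 gives
$$
d(F(x),Y)^p=\int|\omega(x)h(\xi(x))|^p\,d\sigma(h),
$$
and (3.2) follows from (3.1) and Fubini's theorem. The general case follows by density.

Let $\frac1p+\frac1q=1$. By (3.1), the formula
$$
\Lambda(g_2f\otimes\phi)=\int_Gg_1f\phi
$$
defines a linear functional on the subspace $(g_2V)\otimes L^q$ of the algebraic tensor product $L^p\otimes L^q$. Take $z$ in this subspace, and take any representation $z=\sum_{i=1}^Ma_i\otimes\phi_i$ with $a_i\in L^p$. Applying an algebraic projection of $L^p$ onto $g_2V$, we find $f_i\in V$ with $z=\sum g_2f_i\otimes\phi_i$. Put $F=(f_i)$, $a=(a_i)$ and
$$
Y=\Big\{y\in\mathbb R^M:\sum y_i\phi_i=0\text{ in }L^q\Big\}.
$$
For almost every $x$, the vector $(\phi_i(x))$ annihilates $Y$. Also $g_2(x)F(x)-a(x)\in Y$ for almost every $x$, because $\sum(g_2f_i-a_i)\otimes\phi_i=0$. So Hölder's inequality and (3.2) give
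$$
|\Lambda z|\le\Big(\int_G g_1^p\,d(F,Y)^p\Big)^{1/p}\Big(\sum\|\phi_i\|_q^q\Big)^{1/q}
\le\Big(\sum\|a_i\|_p^p\Big)^{1/p}\Big(\sum\|\phi_i\|_q^q\Big)^{1/q},
$$
with the usual reading when $q=\infty$. After rescaling the two factors in each term, the last expression becomes $\sum\|a_i\|_p\|\phi_i\|_q$.

Thus $\Lambda$ has norm at most one for the projective norm of $L^p\otimes L^q$. A Hahn–Banach extension of $\Lambda$ gives a contraction $R:L^p\to(L^q)'$ with $R(g_2f)=g_1f$. For $p>1$ this finishes the proof. For $p=1$, we compose with the norm-one projection of $(L^\infty)'$ onto $L^1$ given by the Yosida–Hewitt decomposition. ■

We can now answer the question of Section 1.

**Corollary 3.1.** *Let $1\le p\le2$, let $W$ be a single band, and let $T\subset G$ be measurable. Then there is a bounded linear operator $P$ on $L^p(G)$ with*
$$
Pf=f\quad(f\in L^p_W),\qquad\|QP\|=\theta. \tag{3.3}
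$$
*If $\theta<1$, then $L=(I-QP)^{-1}(I-Q)$ recovers with constant $(1-\theta^p)^{-1/p}$, and no map recovers with a smaller constant. If $\theta=1$, no map recovers with a finite constant.*

**Proof:** In Theorem 3.1 take $g_1=\chi_T$ and $g_2=\theta$, and put $P=I-Q+\theta QR$. Then $P$ fixes $L^p_W$. The operator $QP=\theta QR$ has norm at most $\theta$, and hence exactly $\theta$.

Suppose that $\theta<1$. For $f\in L^p_W$ we have $(I-QP)f=(I-Q)f$, so $L(I-Q)f=f$. The left side of (1.1) is therefore $\|e\|_p$, where $e=Lm$. Now $e=(I-Q)m+QPe$, and the two terms have disjoint supports. So
$$
\|e\|_p^p\le\|m\|_p^p+\theta^p\|e\|_p^p,
$$
which gives the stated constant.

Conversely, let any map $L$ satisfy (1.1). Taking $f=m=0$ shows that $L(0)=0$. Taking $m=-(I-Q)f$ then gives
$$
\|f\|_p^p\le K^p\big(\|f\|_p^p-\|Qf\|_p^p\big),\qquad f\in L^p_W.
$$
Hence $K^p(1-\theta^p)\ge1$. ■

When $\theta<1$, the optimal reconstruction $Lr$ is the limit of
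$$
x^{(k)}=(I-Q)r+QPx^{(k-1)},
$$
and the convergence is geometric with ratio at most $\theta$. This is the iteration of [6, Section 3], applied after the data on $T$, which are pure noise, have been discarded. For $p=1$ the optimal constant is $(1-\|QP\|)^{-1}$, so the bound in [6, Theorem 3.1] is itself the best possible for this $P$.

## 4. Other spectra and exponents

**Theorem 4.1.** *Let $G=\mathbb R/2\pi\mathbb Z$, let $W\subset\mathbb Z$ be finite with at least two elements, and let $1\le p<\infty$. The following are equivalent.*

1. *For every measurable $T$, some bounded linear $P$ satisfies (3.3).*
2. *For every measurable $T$ with $\theta<1$, some linear map recovers with constant $(1-\theta^p)^{-1/p}$.*
3. *Either $p=2$, or $p<2$ and $W$ is an arithmetic progression.*

**Proof:** Statement 3 implies 1, by orthogonal projection or by Corollary 3.1. The proof of that corollary shows that 1 implies 2 for every $p$ and $W$. We assume 2 and deduce 3.

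Let $\mathcal C$ be the cone of functions $\int|h|^p\,d\sigma(h)$, where $\sigma$ is a finite positive measure on the unit sphere of $L^p_W$. By weak* compactness of bounded sets of measures, $\mathcal C$ is closed in $L^1(G)$.

Let $E$ be either a quotient of complex $\ell^p_M$, or complex $\ell^r_2$ with $2\le r\le p$. Every bounded operator on $L^p(G)$ acts on $L^p(G;E)$ with the same norm. In the first case this follows from Fubini's theorem, by lifting $E$-valued functions to $\ell^p_M$. In the second it follows by interpolation between $r=p$ and $r=2$, the latter being the Marcinkiewicz–Zygmund theorem. We claim that
$$
u=\|F(\cdot)\|_E^p\in\mathcal C\quad\text{for every $E$-valued $F$ with spectrum in $W$.} \tag{4.1}
$$

If not, there is a real function $\psi$ with $\|\psi\|_\infty\le\frac12$ such that
$$
\int|h|^p\psi\le0<\int u\psi,\qquad h\in L^p_W .
$$
Choose sets $T_k$ whose characteristic functions tend weak* to $\frac12+\psi$, and let $\theta_k$ be the corresponding values of $\theta$. Since the unit sphere of $L^p_W$ is compact, $\limsup\theta_k^p\le\frac12$. But $\lim\int_{T_k}u>\frac12\int u$. So some $T=T_k$ has $\theta<1$ and $\int_Tu>\theta^p\int u$. The linear map $L$ in statement 2 has norm at most $(1-\theta^p)^{-1/p}$ and satisfies $L(I-Q)F=F$. Hence $(1-\theta^p)\int u\le\int_{G\setminus T}u$, a contradiction. This proves (4.1).

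Property (4.1) is unaffected by translating $W$ or dividing it by a common factor. So we may suppose that $\{0,N\}\subset W\subset\{0,\dots,N\}$, and that the elements of $W$ have greatest common divisor one. Put
$$
f_0(x)=\frac{e^{iNx}-1}{iN},\qquad x_k=\frac{2\pi k}N,\quad 0\le k<N,
$$
so that $f_0(x_k)=0$ and $f_0'(x_k)=1$.

First suppose that $p>2$. Choose $2<r<\min(p,3)$, and take $E=\ell^r_2$ and $F=(1,f_0)$. Then $u(x)=1+\frac pr|x|^r+o(|x|^r)$ near $0$. But every element of $\mathcal C$ has a second derivative that is Hölder continuous with exponent $\min(p-2,1)$. It therefore equals a quadratic polynomial plus $O(|x|^{\min(p,3)})$. This contradicts (4.1).

Now suppose that $p<2$ and that $W$ is not an arithmetic progression. Then $W$ omits some $l$ with $0<l<N$, and $\sum_ke^{-ilx_k}h(x_k)=0$ for all $h\in L^p_W$. Writing $Z_k=\{h:h(x_k)=0\}$, we obtain
$$
Z_1\cap\dots\cap Z_{N-1}\subset Z_0. \tag{4.2}
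$$
For $1\le j<N$, the condition on the greatest common divisor gives $w\in W$ with $e^{iwx_j}\ne1$. So there is $f_j\in L^p_W$ with $f_j(x_j)=0$ and $f_j(0)=1$. For small $\delta>0$, put
$$
u(x)=\min_{c\in\mathbb C}\Big\{|f_0(x)-\delta c|^p+\sum_{j=1}^{N-1}\big(|\delta f_j(x)-c|^p+|\delta f_j(x)+c|^p\big)\Big\}.
$$
This has the form (4.1), with $E$ a quotient of $\ell^p_{2N-1}$ by a line. So $u=\int|h|^pd\sigma$ for some $\sigma$ depending on $\delta$. The second differences of $|h|^p$ with step $t$ are $O(|t|^p)$, uniformly on the unit sphere. Since $p<2$, dominated convergence gives
$$
\kappa_k:=\lim_{t\to0}\frac{u(x_k+t)+u(x_k-t)-2u(x_k)}{2|t|^p}=\int_{Z_k}|h'(x_k)|^p\,d\sigma(h). \tag{4.3}
$$

By convexity, $|z-c|^p+|z+c|^p\ge2\max(|z|,|c|)^p$. Also
$$
|f_0|\le(1+\delta)\big(|f_0-\delta c|^p+|c|^p\big)^{1/p}.
$$
Using these for a lower bound, and $c=0$ for an upper bound, we find for $1\le k<N$ that
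$$
(1+\delta)^{-p}|f_0|^p+2\delta^p\sum_{j\ge1,\ j\ne k}|f_j|^p\ \le\ u\ \le\ |f_0|^p+2\delta^p\sum_{j\ge1}|f_j|^p. \tag{4.4}
$$
The two bounds agree at $x_k$, so $\kappa_k\ge(1+\delta)^{-p}$ for $1\le k<N$. On the other hand, the choice $c=f_0(x)/\delta$ gives an upper bound for $u$ that is smooth near $0$ and takes the value $u(0)=2(N-1)\delta^p$ at $0$. So $\kappa_0=0$.

Write $h=a(h)f_0+b$, where $b$ has spectrum in $\{0,\dots,N-1\}$. Since $b(x_k)=h(x_k)$ for all $k$, (4.4) gives
$$
\int\big(\|b\|_\infty+\|b'\|_\infty\big)^p\,d\sigma\le C\sum_ku(x_k)=O(\delta^p).
$$
Let $d\mu=|a(h)|^p\,d\sigma$. The upper bound in (4.4) at $x=\pi/N$, with Minkowski's inequality, shows that $\mu$ has total mass at most $1+O(\delta)$. Since $h'(x_k)=a(h)+b'(x_k)$, (4.3) gives
$$
\mu(Z_k)\ge1-O(\delta)\quad(1\le k<N),\qquad\mu(Z_0)=O(\delta^p).
$$
For small $\delta$ this contradicts (4.2). ■

We close with an example showing that, for general spectra, the loss can be large. Let $\ell$ be a large prime, and take $G=(\mathbb Z/\ell\mathbb Z)^2$ with Haar measure of mass one. Let $p=1$ and $W=\{(k,k^2):k\in\mathbb Z/\ell\mathbb Z\}$, so that $|W|=\ell$. Let $T$ be any set of measure between $\frac19$ and $\frac18$.

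The sum of two elements of $W$ determines them up to order, so $\|f\|_4^4\le2\|f\|_2^4$ on $L^1_W$. Hölder's inequality then gives $\|f\|_2\le\sqrt2\,\|f\|_1$, and hence $\theta\le\frac12$. It follows that best approximation to the data from $L^1_W$, in the norm of $L^1(G\setminus T)$, recovers with constant $4$.

Now let $H$ be the sum of the characters in $W$. Then $H(0)=\ell$, and $|H|\le\sqrt\ell$ elsewhere by the evaluation of Gauss sums. The function $F(x)=(H(x-t))_{t\in T}$, with values in $\ell^\infty(T)$, has norm $\ell$ on $T$ and at most $\sqrt\ell$ off $T$. By the triangle inequality, an operator on $L^1(G)$ acts on vector-valued functions with the same norm. A linear map $L$ satisfying (1.1) has $\|L\|\le K$ and $L(I-Q)F=F$. Therefore $K\ge\frac19|W|^{1/2}$.
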